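# Random indefinite matrices are polynomially solvable cases of the constant rank quadratic 0-1 programming problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The problem CR-QP01 asks for the minimum of $\langle x,Ax\rangle+\langle c,x\rangle$ over $\{0,1\}^n$, where the symmetric matrix $A$ has constant rank. It is NP-hard, and its known polynomially solvable cases require $A$ to have a special structure. We ask whether a typical matrix is a solvable case, that is, whether it admits a polynomial time algorithm for *all* linear terms $c$.

Let $A=\sum_{\ell=1}^d\pm u^\ell(u^\ell)^T$, where $d$ and the signs are fixed and the entries of the $u^\ell$ are independent uniform $n$-bit numbers in $[0,1)$. If at least one sign is negative, the answer is yes with overwhelming probability. If all signs are positive, the answer is no, unless the modular subset sum function can be inverted efficiently. More generally, subtracting one random square from any constant rank form with polynomially bounded entries yields a solvable case with overwhelming probability. The same statement for adding a random square would imply NP = RP.

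**Keywords:** quadratic 0-1 programming, special case, constant rank matrix, random matrix, smoothed analysis, entropy.

## 1 Introduction

**Problem statement.** We study the problem
$$\min_{x\in\{0,1\}^n} f(x)=\langle x,Ax\rangle+\langle c,x\rangle, \tag{1}$$
where $n\ge2$, $c\in\mathbb R^n$, and $A=(a_{ij})$ is symmetric and of constant rank. Following Çela, Klinz and Meyer [5], we call it CR-QP01. It contains SUBSET SUM and is NP-hard for rank one.

The special cases of [5] restrict $A$ and leave $c$ free. Thus a solvable case is a property of the matrix, and one may ask how many matrices have it. This differs from asking whether a random instance is easy, because $c$ may be chosen with full knowledge of $A$.

We write $\|A\|=\max_{i,j}|a_{ij}|$, and $L$ for the encoding length of a rational instance. A family of random matrices is *tractable with probability* $\delta$ if there are one algorithm and one polynomial $p$ such that the following holds for each member $A$: with probability at least $\delta$, the algorithm solves (1) within $p(L)$ steps for every rational $c$. Our basic model is
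$$A=\sum_{\ell=1}^d\lambda_\ell\,u^\ell(u^\ell)^T, \tag{2}$$
where $d$ and $\lambda_1,\dots,\lambda_d\in\{-1,1\}$ are fixed. The entries of the vectors $u^\ell$ are independent and uniform in $\Gamma_n=2^{-n}\mathbb Z\cap[0,1)$.

**Related results.** Two lines of work are relevant. The first identifies solvable cases by their structure.

- Allemand, Fukuda, Liebling and Steiner [1] treat negative semidefinite matrices with $c=0$. Hladík, Černý and Rada [8] solve the continuous relaxation for every matrix of constant rank and every $c$.
- Çela, Klinz and Meyer [5] introduce two classes. Class C1 requires $\sum_{i,j\in F}a_{ij}<0$ on the edges $F$ of a hypergraph whose stable sets are few and have size $O(\log n)$. Class C2 requires inequalities $a_{ii}+a_{jj}\pm2a_{ij}<0$ on the edges of a suitable signed graph. They also give a pseudopolynomial algorithm for the general problem.
- Ben-Ameur and Neto [4] allow $O(\log n)$ positive diagonal entries in the $\pm1$ version of the problem.
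- Del Pia [7] treats variables that form a constant number of groups, with no products inside a group and with constant rank between groups.

We show in Section 5 that a typical indefinite matrix of rank two escapes all these results.

The second line is smoothed analysis. Beier and Vöcking [3] and Röglin and Teng [14] turn pseudopolynomial algorithms into efficient ones when the coefficients of a linear objective or constraint are random. Kelner and Nikolova [11] treat randomly rotated quasi-concave functions of low rank. In these models the adversary commits to the data before the random numbers are drawn. In [3], for example, this produces a gap between the best and the second best solution. In our setting there is no such gap, since $c$ can be chosen to create ties. We are not aware of an earlier result on random indefinite matrices that holds for all $c$.

**Our results.** The answer is decided by the presence of a negative square.

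**(R1)** If some $\lambda_\ell$ equals $-1$, then (2) is tractable with probability $1-n^{-\log n}$. If all $\lambda_\ell$ equal $1$, then tractability with probability $\delta$ allows one to invert the subset sum function modulo $2^{dn}$ with probability $\delta$.

**(R2)** Let $A_0$ be any rational symmetric matrix of constant rank with $\|A_0\|\le n^{O(1)}$, and let $v$ be uniform in $\Gamma_n^n$. Then $A_0-vv^T$ is tractable with probability $1-n^{-\log n}$. The same statement for $A_0+vv^T$ implies NP = RP.

**(R3)** Let $V$ be uniform in $\Gamma_n^{(d+1)\times n}$, with $d$ fixed. With probability at least $1-n^{-\log n}$, problem (1) with matrix $B-V^TV$ is solvable in polynomial time for all rational $c$ and all rational symmetric $B$ of rank at most $d$ whose entries obey a fixed polynomial bound. Thus $B$, too, may be chosen after the random numbers.

The positive statements follow from one theorem, which says that for every $c$ only polynomially many points come within $1/\mathrm{poly}(n)$ of the optimum. The algorithm is deterministic and always exact. The expectation of its worst running time over all $c$ of a given length is polynomial as well.

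The algorithm combines the dynamic program of [5] with the adaptive rounding of [3]. Our contribution is the bound on the number of nearly optimal points.

**Organization of the paper.** Section 2 proves the negative statements. Section 3 presents the algorithm and two deterministic lemmas. Section 4 contains the main theorem, Section 5 compares it with the known classes, and Section 6 concludes.

## 2 Complexity aspects of the semidefinite case

We use the fact that $\sum_\ell(\langle u^\ell,x\rangle-z_\ell)^2$ is, up to a constant, an objective of the form (1) whose matrix does not depend on the numbers $z_\ell$.

**Proposition 1** *Let $\lambda_1=\dots=\lambda_d=1$, and suppose that (2) is tractable with probability $\delta$. Then there is a polynomial time algorithm with the following property. For at least a fraction $\delta$ of all $s\in\{0,\dots,2^{dn}-1\}^n$, it finds a 0-1 solution of $\langle s,x\rangle\equiv s_0 \pmod{2^{dn}}$ for every $s_0$ for which one exists.*

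This would contradict the standard assumption that the subset sum function with these parameters is one-way; see Impagliazzo and Naor [10].

**Proof.** Write $s_i=\sum_{\ell=1}^d2^{\ell n}u_i^\ell$ with $u_i^\ell\in\Gamma_n$. This is a bijection, so a uniform $s$ gives the distribution (2). For a solution $x$, write $\langle u^\ell,x\rangle=j_\ell+\rho_\ell$ with $j_\ell\in\{0,\dots,n-1\}$ and $\rho_\ell\in\Gamma_n$. Then
$$\sum_\ell2^{\ell n}\rho_\ell\equiv s_0-\sum_\ell2^{\ell n}j_\ell\pmod{2^{dn}},$$
so the $j_\ell$ determine the $\rho_\ell$. For each of the $n^d$ choices of the $j_\ell$, minimize $\sum_\ell(\langle u^\ell,x\rangle-j_\ell-\rho_\ell)^2$. One of the minima is zero, and any point of value zero solves the congruence. ∎

**Proposition 2** *Suppose that the matrices $uu^T+vv^T$, where $u\in[0,1]^n$ is an arbitrary rational vector and $v$ is uniform in $\Gamma_n^n$, are tractable with probability $1/2$. Then NP = RP.*

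**Proof.** Take a SUBSET SUM instance with positive integers $s_1,\dots,s_q\le2^b$ and target $s_0$. Put $n=q+b+3$ and $u=2^{-b}(s_1,\dots,s_q,0,\dots,0)$, and draw $v$. For $j=0,\dots,n$, run the algorithm up to its time bound on
$$(\langle u,x\rangle-2^{-b}s_0)^2+(\langle v,x\rangle-j)^2 .$$
Accept if one of the returned points solves the SUBSET SUM instance.

Suppose that $x^0\in\{0,1\}^q$ is a solution. As $y$ ranges over the nonzero vectors in $\{0,1\}^{b+3}$, the fractional parts of $\langle v,(x^0,y)\rangle$ are uniform in $\Gamma_n$. They are pairwise independent, because two distinct nonzero 0-1 vectors have a $2\times2$ minor equal to $\pm1$. The number of these fractional parts in $[0,2^{-b})$ has mean at least $7$ and variance at most its mean. It is therefore positive with probability at least $6/7$.

In that event one of the minima is below $2^{-2b}$, and the first square vanishes at each of its minimizers. Hence we accept with probability at least $1/2-1/7$. We never accept an instance without a solution. ∎

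## 3 The algorithmic framework

Section 3.1 introduces a condition number of the matrix $A$. Sections 3.2 and 3.3 give an algorithm that is polynomial in this number. Section 3.4 prepares the estimate of the condition number.

### 3.1 Notation and the condition number

Let $[n]=\{1,\dots,n\}$. For $S\subseteq[n]$, the vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. Logarithms are binary, and $\lfloor\cdot\rfloor$ acts entrywise. We write $H$ for entropy and $I$ for mutual information, and use their basic properties [6].

Let $X_\varepsilon(A,c)$ be the set of all $x\in\{0,1\}^n$ with $f(x)\le\min f+\varepsilon$. The *condition number* $\kappa(A)$ is the least positive integer $M$ such that
$$|X_{1/M}(A,c)|\le M\qquad\text{for all }c\in\mathbb R^n. \tag{3}$$
Clearly $\kappa(A)\le2^n$, and (3) holds for every $M\ge\kappa(A)$.

In this section $A$ has rank at most $r$, where $r\geq1$ is constant, and $U\ge\|A\|$ is a positive integer. Flipping $x_i$ changes $\langle x,Ax\rangle$ by at most $(2n-1)U$. If $|c_i|\ge3nU$, the sign of $c_i$ therefore determines $x_i$ on all of $X_1(A,c)$. Truncating such entries to $\pm3nU$ does not change $X_\varepsilon(A,c)$ for $\varepsilon\le1$. So we always assume $|c_i|\le3nU$.

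### 3.2 Rounding

The following factorization is the usual maximum volume argument.

**Lemma 1** *We have $A=W^TCW$, where $C$ is a principal submatrix of $A$ of order at most $r$ and $\|W\|\le1$. For rational $A$, the factorization can be computed in polynomial time.*

**Proof.** By enumeration, choose a column basis $A_{\cdot J}$ of maximum Gram determinant, and write $A=A_{\cdot J}W$. Replacing the basis column $j$ by column $i$ multiplies the determinant by $w_{ji}^2$, so $\|W\|\le1$. With $C=A_{JJ}$, the rows in $J$ give $A_{J\cdot}=CW$. By symmetry $A_{\cdot J}=W^TC$. ∎

Let $M$ be a positive integer, $\varepsilon=1/M$ and $Q=24r^2Un^2M$. Put
$$\widehat W=\lfloor QW\rfloor/Q,\qquad \widehat c=\lfloor Qc\rfloor/Q,\qquad \widehat A=\widehat W^TC\widehat W,$$
and let $\widehat f$ be the objective with data $\widehat A,\widehat c$. Since $\|A-\widehat A\|\le2r^2U/Q$, we have
$$|\langle t,(A-\widehat A)t\rangle|+|\langle c-\widehat c,t\rangle|\le\varepsilon/8\qquad\text{for all }t\in\{0,\pm1\}^n. \tag{4}$$
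Hence the set $\widehat X=\{x\in\{0,1\}^n:\widehat f(x)\le\min\widehat f+3\varepsilon/4\}$ satisfies
$$X_{\varepsilon/2}(A,c)\subseteq\widehat X\subseteq X_\varepsilon(A,c). \tag{5}$$

Let $K$ be the integer matrix consisting of $Q\widehat W$ and the additional row $Q\widehat c^{\,T}$. On $\{0,1\}^n$ the vector $Kx$ takes at most
$$D=(6n^2UQ+1)^{r+1} \tag{6}$$
values. A nonempty set of the form $\{x\in\{0,1\}^n:Kx=b\}$ is called a *fibre*. The function $\widehat f$ is constant on each fibre, so $\widehat X$ is a union of at most $D$ fibres.

### 3.3 The algorithm

**Algorithm $\mathcal R$**

1. Set $U=\max\{1,\lceil\|A\|\rceil\}$, truncate $c$, and compute the factorization of Lemma 1. Set $M=1$.
2. Compute $|\widehat X|$ for the current value of $M$.
3. If $|\widehat X|>M$, double $M$ and return to Step 2. Otherwise list $\widehat X$ and output the points of smallest value $f(x)$.

**Proposition 3** *For every rational instance of rank at most $r$, algorithm $\mathcal R$ outputs all optimal solutions in time $(nU\kappa(A))^{O(r)}L^{O(1)}$.*

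**Proof.** By (5), the output is correct and the algorithm stops with $M<2\kappa(A)$. As in [5, Lemma 1], compute for $j=0,\dots,n$ the set of partial sums $Kx_{[j]}$. These sets are the layers of an acyclic multigraph, with at most $D$ nodes per layer, whose paths from the first layer to the last correspond to the points of $\{0,1\}^n$. The last node of a path determines $\widehat f$. We can thus count $\widehat X$ in time polynomial in $D$ and $L$, and list it in such time per point. ∎

### 3.4 Two properties of fibres

The classes of [5] exploit vectors $t\in\{0,\pm1\}^n$ with $\langle t,At\rangle<0$ and bounded support. We use such vectors with arbitrary support. The next lemma says that no markedly negative vector is part of the difference of two points in a nearly optimal fibre.

**Lemma 2** *Let $x,x'$ lie in a fibre contained in $\widehat X$, let $J\subseteq[n]$, and let $t=x'_J-x_J$. Then $\langle t,At\rangle\ge-\varepsilon$.*

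**Proof.** Both $x+t$ and $x'-t$ are 0-1 vectors. Since $\widehat A(x-x')=0$,
$$2\min\widehat f\le\widehat f(x+t)+\widehat f(x'-t)=\widehat f(x)+\widehat f(x')+2\langle t,\widehat At\rangle .$$
Thus $\langle t,\widehat At\rangle\ge-3\varepsilon/4$, and (4) gives the claim. ∎

The second lemma shows that a large fibre carries a distribution whose entropy is close to that of independent coordinates. Reducing dependence by conditioning on some coordinates is the idea of the pinning lemmas of Montanari [12] and of Raghavendra and Tan [13]; see also Austin [2]. Here we condition on one side of a cut of maximum mutual information.

**Lemma 3** *Let $F$ be a fibre, $0<\eta\le1$ and $\beta\ge0$. Suppose that every random vector $y$ with values in $F$ satisfies*
$$H(y)\le(1-\eta)\sum_{i=1}^nH(y_i)+\beta. \tag{7}$$
*Then $\log|F|\le2(\log D+\beta)/\eta$.*

**Proof.** Let $x$ be uniform on $F=\{x:Kx=b\}$, and let $(T,R)$ be a partition of $[n]$. Given $Kx_T=z$, the pair $(x_T,x_R)$ is uniform on the product of the sets $\{Kx_T=z\}$ and $\{Kx_R=b-z\}$. So $x_T$ and $x_R$ are conditionally independent given $Kx_T$, and
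$$I(x_T;x_R)\le H(Kx_T)\le\log D. \tag{8}$$

Choose the partition, with empty parts allowed, to maximize $H(x_T)+H(x_R)$. Moving $i\in R$ to $T$ changes this sum by $H(x_i\mid x_T)-H(x_i\mid x_{R\setminus\{i\}})$, which is therefore nonpositive. Summing over $i$ and using the chain rule, we get
$$\sum_{i\in R}H(x_i\mid x_T)\le\sum_{i\in R}H(x_i\mid x_{R\setminus\{i\}})\le H(x_R).$$
Apply (7) to the conditional distribution of $x$ given each value of $x_T$, and average. Together with (8), this gives
$$H(x_R)-\log D\le H(x_R\mid x_T)\le(1-\eta)H(x_R)+\beta .$$
Hence $H(x_R)\le(\log D+\beta)/\eta$. By symmetry the same bound holds for $T$. Finally, $\log|F|=H(x)\le H(x_T)+H(x_R)$. ∎

## 4 A polynomial bound for matrices with a random negative square

Let $\phi\ge1$. A random matrix $V\in[-1,1]^{k\times n}$ is called *$\phi$-random* if its entries are independent and each of them lies in any half-open interval of length $\lambda\ge2^{-n}$ with probability at most $\phi\lambda$. Entries with densities bounded by $\phi$ qualify. So do entries uniform in $\sigma\Gamma_n$, for $0<\sigma\le1$ and $\phi=2/\sigma$.

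**Theorem 1** *Fix positive integers $d$ and $k$. Let $A_0$ be a symmetric matrix of rank at most $d$ with $\|A_0\|\le\phi$, and let $V$ be a $\phi$-random $k\times n$ matrix. Put*
$$\kappa^*=\max_B\ \kappa(A_0+B-V^TV),$$
*where $B$ ranges over the symmetric matrices of rank at most $d$ that satisfy $\|B\|\le\phi$ and have fewer than $k$ positive eigenvalues. Then:*

*(a) $\kappa^*\le(n\phi)^{O(1)}$ with probability at least $1-n^{-\log n}$.*

*(b) $\mathbb E[(\kappa^*)^\nu]\le(n\phi)^{O(1)}$ for every fixed $\nu\geq1$.*

*The exponents depend only on $d$ and $k$, and in (b) on $\nu$.*

By Proposition 3, algorithm $\mathcal R$ solves all rational instances with these matrices in time polynomial in $\phi$ and $L$, with probability at least $1-n^{-\log n}$. Its worst running time over all $B$ and $c$ giving encoding length at most $L$ also has expectation polynomial in $n$, $\phi$ and $L$.

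The positive part of (R2) is the case $k=1$, $B=0$. That of (R1) follows by conditioning on all vectors $u^\ell$ except one with $\lambda_\ell=-1$. Statement (R3) is the case $A_0=0$, $k=d+1$. The bound on the number of positive eigenvalues is sharp under the subset sum assumption. Indeed, the choice $A_0=0$, $B=2V^TV$ needs only $k$ of them and gives the matrices of Proposition 1.

The rest of this section proves Theorem 1. We show that nearly optimal fibres are "thin", and that with high probability all thin sets satisfy (7).

Put $m=d+k-1$, and fix an integer $N$ with
$$N_0:=\lceil(n\phi)^{C_0}\rceil\le N\le2^n .$$
The constant $C_0\ge2$ depends only on $d$ and $k$. We take it large enough for the finitely many inequalities of the form $(n\phi)^{O(1)}\le N^{\Omega(1)}$ used below.

### 4.1 Thin sets

Let $G=\lfloor NV\rfloor$. Its columns $g_1,\dots,g_n$ are independent, and
$$\Pr(g_i=z)\le(\phi/N)^k\qquad\text{for all }z\in\mathbb Z^k. \tag{9}$$

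Let $e^1,\dots,e^d$ be orthonormal eigenvectors for the positive eigenvalues of $A_0$, padded with zero vectors. Let $\Pi_i$ be the set of all vectors in $\{-N,\dots,N\}^m$ whose first $d$ components are $\lfloor Ne_i^1\rfloor,\dots,\lfloor Ne_i^d\rfloor$. This set does not depend on $V$, and $|\Pi_i|\le(3N)^{k-1}$.

A set $X\subseteq\{0,1\}^n$ is *thin* if there is a matrix $P$ with columns $p_i\in\Pi_i$ such that
$$\bigl|\{Gx_J:\ x\in X,\ Px_J=z\}\bigr|\le N^{1/24}\qquad\text{for all }J\subseteq[n],\ z\in\mathbb Z^m. \tag{10}$$

**Lemma 4** *Let $A=A_0+B-V^TV$ with $B$ as in Theorem 1, let $c$ be arbitrary, and take $M=N^2$ in Section 3.2. Then every fibre contained in $\widehat X$ is thin.*

**Proof.** Let $e^{d+1},\dots,e^m$ be orthonormal eigenvectors for the positive eigenvalues of $B$, again padded with zero vectors. Let $P$ have the rows $\lfloor Ne^\ell\rfloor$, $\ell=1,\dots,m$.

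Suppose that $x,x'$ lie in the fibre and that $t=x'_J-x_J$ satisfies $Pt=0$. Then $|\langle e^\ell,t\rangle|\le n/N$ for all $\ell$. The eigenvalues of $A_0$ and $B$ are at most $n\phi$, so Lemma 2 gives
$$\langle Vt,Vt\rangle\le\langle t,(A_0+B)t\rangle+N^{-2}\le(m\phi n^3+1)N^{-2}.$$
Each component of the integer vector $Gt$ thus has absolute value at most $\sqrt{m\phi n^3+1}+n$. This leaves $(n\phi)^{O(k)}\le N^{1/24}$ possibilities for $Gt$. ∎

### 4.2 Selection of coordinates with few collisions

There are too many thin sets for a union bound. We take one over their rounded marginal probabilities instead.

A *list* of length $q$ consists of distinct indices $i_1,\dots,i_q\in[n]$, together with a vector in $\Pi_{i_j}$ and a probability in
$$\Theta=\Bigl\{\tfrac1{n+2},\dots,\tfrac{n+1}{n+2}\Bigr\}$$
for each $j$. While a list is fixed, we renumber the coordinates so that $i_j=j$. We denote its vectors by $p_j$ and its probabilities by $\theta_j$.

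For $J\subseteq[q]$, let $\mu_J$ be the product distribution on the 0-1 vectors $y$ supported in $J$ with $\Pr(y_j=1)=\theta_j$. Write $Py=\sum_jp_jy_j$, and let $\pi_J$ be the distribution of $Py$. To each ordered pair $(y,y')$ with $Py=Py'$ we assign the *weight*
$$\frac{\mu_J(y)\,\mu_J(y')}{\pi_J(Py)} .$$
These weights sum to $1$ and do not depend on $G$. Such a pair is a *collision* if $y\ne y'$ and $Gy=Gy'$. Let $\Psi(J)$ be the total weight of the collisions, so that $\Psi(\emptyset)=0$. For $J\subseteq[j-1]$, let $\Delta(J,j)$ be the total weight of the collisions on $J\cup\{j\}$ with $y_j\neq y'_j$.

**Lemma 5** *For $J\subseteq[j-1]$ we have*

*(i) $\Psi(J\cup\{j\})\le\Psi(J)+\Delta(J,j)$,*

*(ii) $\mathbb E[\Delta(J,j)\mid g_1,\dots,g_{j-1}]\le(\phi/N)^k$.*

**Proof.** We have $\pi_{J\cup\{j\}}(z)=(1-\theta_j)\pi_J(z)+\theta_j\pi_J(z-p_j)$. A collision with $y_j=y'_j=0$ comes from a collision on $J$. The numerator of its weight is multiplied by $(1-\theta_j)^2$, and the denominator by at least $1-\theta_j$. These collisions therefore contribute at most $(1-\theta_j)\Psi(J)$. Likewise, those with $y_j=y'_j=1$ contribute at most $\theta_j\Psi(J)$. This proves (i).

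Given $g_1,\dots,g_{j-1}$, a pair with $y_j\ne y_j'$ is a collision for at most one value of $g_j$. So (ii) follows from (9). ∎

We now scan the list from left to right and build a set $S$ of accepted positions. Position $j$ is *accepted* if
$$\Delta\bigl(S\cap\{s,\dots,j-1\},\,j\bigr)\le N^{-1/3}\qquad\text{for all }s=1,\dots,j,$$
and *rejected* otherwise. A *block* is the intersection of $S$ with an interval. Adding the elements of a block one at a time and using Lemma 5(i), we obtain
$$\Psi(J)\le nN^{-1/3}\qquad\text{for every block }J. \tag{11}$$

Let $\mathcal E$ be the event that, for every $q$, every list of length $q$ has at least $q/(4k)-\log N$ accepted positions.

**Lemma 6** *The event $\mathcal E$ has probability at least $1-N^{-(\log N)/2}$.*

**Proof.** Fix a list. The decisions before position $j$ are determined by $g_1,\dots,g_{j-1}$. Given these columns, Lemma 5(ii) and Markov's inequality show that $j$ is rejected with probability at most
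$$nN^{1/3}(\phi/N)^k\le\tau:=N^{1/2-k}.$$
Hence any prescribed set of $b$ positions is entirely rejected with probability at most $\tau^b$.

Put $\zeta=1-1/(4k)$, and note that $\tau^\zeta\le N^{3/4-k}$. The list has more than $\zeta q+\log N$ rejected positions with probability at most $2^q\tau^{\zeta q+\log N}$. There are at most $(n(n+1)(3N)^{k-1})^q$ lists of length $q$. So $\mathcal E$ fails with probability at most
$$\tau^{\log N}\sum_{q\ge1}\bigl(2n(n+1)3^{k-1}N^{-1/4}\bigr)^q\le\tau^{\log N}\le N^{-(\log N)/2}.\qquad ∎$$

### 4.3 The entropy of thin sets

Put $\alpha=1/(16(m+2))$ and $\eta=\alpha/(4k)$.

**Proposition 4** *Fix a matrix $V$ for which $\mathcal E$ holds. Then every random vector $x$ with values in a thin set $X$ satisfies*
$$H(x)\le(1-\eta)\sum_{i=1}^nH(x_i)+2\log N .$$

The proof rests on the following lemma. Its first step passes from collisions to the measure of a set in the manner of the leftover hash lemma [9].

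**Lemma 7** *Let $X$ and $P$ satisfy (10). Consider a list of length $n$ whose vectors are the corresponding columns of $P$. Let $S$ be its set of accepted positions and $X_S=\{x_S:x\in X\}$. Then*
$$Z:=\sum_{y\in X_S}\mu_S(y)^{1-\alpha}\le N .$$

**Proof.** For a block $J$, let $Y_J$ be the set of all vectors $x_J$ with $x\in X$ and $\mu_J(x_J)\le N^{-m-1}$. We first show that
$$\mu_J(Y_J)\le N^{-1/8}. \tag{12}$$

Let $\rho(z,z')$ be the $\mu_J$-measure of $\{y\in Y_J:Py=z,\ Gy=z'\}$. By (10), for each $z$ at most $N^{1/24}$ vectors $z'$ have $\rho(z,z')>0$. Applying the Cauchy–Schwarz inequality to the sum over these pairs $(z,z')$, we get
$$\mu_J(Y_J)^2\le\Bigl(\sum\pi_J(z)\Bigr)\Bigl(\sum\frac{\rho(z,z')^2}{\pi_J(z)}\Bigr)\le N^{1/24}\Bigl(\Psi(J)+\sum_{y\in Y_J}\frac{\mu_J(y)^2}{\pi_J(Py)}\Bigr).$$
The sum of $\mu_J(y)/\pi_J(Py)$ over all $y$ equals the number of values of $Py$, which is at most $(3nN)^m$. With (11) and the definition of $Y_J$, this gives
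$$\mu_J(Y_J)^2\le N^{1/24}\bigl(nN^{-1/3}+(3n)^mN^{-1}\bigr)\le N^{-1/4},$$
and (12) follows.

Now read $y\in X_S$ along $S$ from left to right, and cut it into pieces. A piece ends as soon as its probability under the product distribution is at most $N^{-m-1}$. This yields a sequence of *complete pieces*, each lying in $Y_J$ for its block $J$, followed by a possibly empty *remainder*. The probability $\mu_S(y)$ is the product of the probabilities of these parts.

One coordinate lowers a probability by a factor of at most $n+2\le N$. So every part has probability $\omega\ge N^{-m-2}$, which implies $\omega^{1-\alpha}\le N^{1/16}\omega$. For a fixed starting position, we conclude:

- The sum of $\omega^{1-\alpha}$ over all possible complete pieces is at most $nN^{1/16}N^{-1/8}\le1/2$. This uses (12) and the fact that at most $n$ blocks start there.
- The sum of $\omega^{1-\alpha}$ over all possible remainders is at most $N^{1/16}$, since their block is determined.

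Sum first over the remainder and then over the complete pieces from right to left. The vectors with exactly $j$ complete pieces contribute at most $2^{-j}N^{1/16}$ to $Z$. Thus $Z\le2N^{1/16}\le N$. ∎

**Proof of Proposition 4.** Let $h_i=H(x_i)$. Number the coordinates so that $1\ge h_1\ge\dots\ge h_n$, and put $h_{n+1}=0$. Form the list with this order, with the columns of a matrix $P$ satisfying (10), and with
$$\theta_i=\frac{\lfloor n\,\mathbb Ex_i\rfloor+1}{n+2}.$$
Let $S$ be its set of accepted positions. Each prefix is itself a list, and the scan makes the same decisions on it. So $\mathcal E$ gives $|S\cap[q]|\ge q/(4k)-\log N$ for all $q$. By partial summation,
$$\sum_{i\in S}h_i=\sum_{q=1}^n(h_q-h_{q+1})\,|S\cap[q]|\ge\frac1{4k}\sum_{i=1}^nh_i-\log N. \tag{13}$$

We have $\theta_i\ge\frac n{n+2}\mathbb Ex_i$ and $1-\theta_i\ge\frac n{n+2}(1-\mathbb Ex_i)$. Therefore
$$\mathbb E[-\log\mu_S(x_S)]\le\sum_{i\in S}h_i+n\log(1+2/n)\le\sum_{i\in S}h_i+3 .$$
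Gibbs' inequality, applied to the distribution $\mu_S^{1-\alpha}/Z$ on $X_S$, and Lemma 7 now yield
$$H(x_S)\le(1-\alpha)\,\mathbb E[-\log\mu_S(x_S)]+\log Z\le(1-\alpha)\sum_{i\in S}h_i+3+\log N .$$
Since $H(x)\le H(x_S)+\sum_{i\notin S}h_i$, we obtain from (13)
$$H(x)\le(1-\eta)\sum_{i=1}^nh_i+(1+\alpha)\log N+3 .$$
The last two terms sum to at most $2\log N$. ∎

### 4.4 Completion of the proof of Theorem 1

Suppose that $\mathcal E$ holds. This event involves neither $B$ nor $c$. Take any admissible $B$ and any $c$, and let $A=A_0+B-V^TV$. Apply Section 3.2 with $r=2d+k$, $U=\lceil2\phi+k\rceil$ and $M=N^2$. By (6) we have $D\le N^{3(r+1)}$.

By Lemma 4 and Proposition 4, every fibre in $\widehat X$ satisfies (7) with $\beta=2\log N$. Lemma 3 and (5) then give
$$|X_{1/(2N^2)}(A,c)|\le|\widehat X|\le D\,(DN^2)^{2/\eta}\le N^\gamma ,$$
where the integer $\gamma\ge3$ depends only on $d$ and $k$. Since $N^{-\gamma}\le1/(2N^2)$, it follows that $\kappa^*\le N^\gamma$. By Lemma 6,
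$$\Pr(\kappa^*>N^\gamma)\le N^{-(\log N)/2}. \tag{14}$$
For $N>2^n$ this is trivial, so (14) holds for all integers $N\ge N_0$.

Taking $N=N_0\ge n^2$ proves (a). For (b), we have
$$\mathbb E[(\kappa^*)^\nu]\le N_0^{\gamma\nu}+\sum_{N\ge N_0}(N+1)^{\gamma\nu}N^{-(\log N)/2}=N_0^{\gamma\nu}+O(1).\qquad ∎$$

## 5 Comparison with the known solvable cases

The simplest indefinite instance of (2) already lies outside the classes listed in Section 1.

**Proposition 5** *Let $A=uu^T-vv^T$, with $u$ and $v$ independent and uniform in $\Gamma_n^n$. With probability tending to $1$, there is a set $S$ of $\Omega(\sqrt n)$ indices such that $a_{ij}>0$ for all $i,j\in S$, and $a_{ii}+a_{jj}-2a_{ij}>0$ for all distinct $i,j\in S$.*

**Proof.** Put $\delta=n^{-1/2}$, and consider the squares $[2j\delta,(2j+1)\delta)\times[0,\delta)$ for $1\le j\le\sqrt n/4$. Each contains one of the $n$ points $(u_i,v_i)$ with probability $1-1/e+o(1)$. The events that two given squares are empty are negatively correlated. By Chebyshev's inequality, at least half of the squares are occupied with probability tending to $1$.

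Choose one index from each occupied square. The chosen points satisfy $u_i>v_i\ge0$, and $|u_i-u_j|>|v_i-v_j|$ for $i\neq j$. These inequalities give the two assertions. ∎

Such a set $S$ is stable in every hypergraph that satisfies the inequalities of C1, and it is far larger than $\log n$.

It also spans no edge of a signed graph that satisfies the inequalities of C2. Extend $S$ to a maximal stable set of the graph of positive edges. Orient the negative edges inside this set acyclically, with all vertices of $S$ as sources. The resulting order has at least $|S|!$ linear extensions, so condition (b) of [5, Theorem 2] fails.

There are too many positive diagonal entries for [4]. The variables in $S$ interact pairwise, which excludes the partition required in [7]. Finally, take $c_i=-a_{ii}$ for one $i\in S$ and make all other entries of $c$ large. The continuous relaxation then has its optimum at $x_i=1/2$, so it is not exact for all $c$.

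Theorem 1 does not replace these results. They apply to every member of their classes, whatever the size of its entries.

## 6 Conclusions

In the model (2), polynomial solvability for all linear terms is the rule as soon as one square is negative. Under the subset sum assumption, it fails when all squares are positive.

The solvable matrices are also close to every matrix of constant rank. If $\|A_0\|\le1$, Theorem 1 applies to $A_0-\sigma^2vv^T$ for any inverse polynomial $\sigma$. Moreover, the list produced by algorithm $\mathcal R$ contains $X_{1/(4\kappa(A))}(A,c)$. It therefore contains all optimal solutions for $A+E$ whenever $\|E\|\le1/(8n^2\kappa(A))$, whatever the rank of $E$.

The exponents in our bounds are large, and we have not tried to optimize them. Two questions remain open. Can a polynomial bound on $\kappa(A)$ be certified in polynomial time for most indefinite matrices (2)? Can the matrix $V$ in (R3) be constructed deterministically in polynomial time?
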